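# Detection and identification of anomalous data at a sharp monotone frontier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which errors can be found in a nonparametric frontier model. The frontier is only assumed monotone in $p$ inputs. The unknown density jumps at the frontier and is smooth in the output direction. Independent errors are added to the log-outputs on an unknown set covering at least half of the input space.

Suppose that bounded errors of size $\sigma$ and frequency $\varepsilon\to0$ put about $K\to\infty$ of the $n$ firms above the frontier. If the density has more than $p/2$ derivatives, the errors can be detected when $n\sigma^{p+1}$ is of larger order than $\log(1+n^{p/(p+1)}/K^2)$. No test detects them uniformly when it is of smaller order. To point at even one outlying firm, the order $\log(1/\varepsilon)$ is necessary and sufficient. Contamination can thus be detected when it is polynomially smaller than the error of the FDH estimator and no outlier can be named.

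A single test attains the detection boundary, up to a $\log\log n$ factor, without knowing the error law. It also attains the exact threshold for vanishing symmetric noise with enough moments. At a regular point of the frontier, the probability that it accepts while such errors distort the FDH estimator tends to zero.

*JEL classification:* C12; C14; D20

*Key words:* detection boundary, econometric frontiers, measurement error, minimax testing, outliers.

## 1 Introduction

Let $X\in[0,1)^p$ be the inputs of a firm and $Y^*$ its log-output. A deterministic frontier model states that $Y^*\le\varphi(X)$ for an unknown nondecreasing function $\varphi$. From observations $(X_i,Y_i)$, $i=1,\dots,n$, the frontier is usually estimated by the Free Disposal Hull (FDH) estimator $\hat\varphi_n(x)=\max\{Y_i:X_i\le x\}$ of Deprins et al. (1984). Throughout, we write
$$
d=p+1,\qquad w=n^{-1/d},\qquad N=nw=w^{-p},\qquad \sigma_*=w^{(2p+3)/(p+3)} .
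$$
When the density jumps at the frontier, the FDH error is of order $w$ (Park et al. 2000), and this rate is minimax (Korostelev et al. 1995). The input space holds about $N$ cells of side $w$.

This theory requires the recorded outputs $Y_i$ to equal the true outputs $Y_i^*$. Doubts about that assumption motivate the order-$m$ frontiers of Cazals et al. (2002) and the order-$\alpha$ frontiers of Aragon et al. (2005). Daouia and Gijbels (2011) showed that, for $\alpha=2^{-1/m}$, these are the mean and the median of one distribution. They used the distance between the two to separate isolated FDH points from merely extreme ones. They argued informally that a peak in this distance is necessary and sufficient for detecting outliers, and advised screening the data before any frontier estimation. Earlier diagnostics are due to Wilson (1993, 1995) and Simar (2003).

These procedures are descriptive, and they leave three questions open. Which errors can be detected when neither the frontier nor the density is known? When can the offending firms be identified? And can the usual inference be trusted once the data have passed the screening? We answer all three in the model of Section 2, where the density jumps at the frontier and is smooth in $y$, and the errors are independent and small in probability.

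Hall and Simar (2002), Kneip et al. (2015) and Florens et al. (2020) estimate a boundary from noisy data. Reiss and Wahl (2019) find the rates for testing a specified boundary in an error-free Poisson model. In our problem the frontier is a nuisance parameter, and it can imitate the errors. We borrow two ideas from variance estimation in regression (see Shen et al. 2020): close pairs of observations reveal noise, and a locally constant random function can hide it. The expression $\log(1+N/K^2)$ is familiar from sparse Gaussian testing (Baraud 2002; Collier et al. 2017), and so is a gap between detection and identification (Donoho and Jin 2004). We know of no published result of this kind for frontier models.

In Section 2 we construct a test, control its asymptotic level, and give a power condition for general error laws. Section 3 proves a converse and deduces the boundaries for detecting rare errors, identifying outliers, and detecting noise. Section 4 treats inference after the test, and Section 5 concludes. Proofs are in the Appendix.

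## 2 A test for anomalous data

**The model.** Fix an integer $s\ge1$ and a constant $L\ge8$. Let $\mathcal P$ be the class of laws of $(X,Y^*)$ with density $f(x,y)\mathbb 1\{y\le\varphi(x)\}$, where

- $\varphi:[0,1)^p\to[0,1]$ is nondecreasing;
- $f(x,\cdot)$ is $s$ times continuously differentiable on $(-\infty,2]$, with $|\partial_y^kf|\le L$ for $0\le k\le s$;
- $f\ge1/L$ for $-1\le y\le2$, and the density of $X$ is at most $L$.

Neither $\varphi$ nor $f$ has to be continuous in $x$. For suitable $L$, the class covers exponential, half-normal and truncated normal inefficiency, with any input density bounded away from zero and infinity.

**The errors.** We observe $n$ independent copies of $(X,Y)$, where
$$
Y=Y^*+V\,\mathbb 1\{X\in B\}.
$$
Here $B$ is an unknown Borel set of volume at least $1/2$, possibly the whole cube. The error $V$ is independent of $(X,Y^*)$, and its law may depend on $n$. The null hypothesis is $V=0$.

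Fix a sequence $H=H_n\to0$ with $H\ge1/\log n$; it may tend to zero as slowly as we like. The errors are called *admissible* if
$$
\mathbb P(V<-u)\le\mathbb P(V>u)\le\tfrac12\quad(u\ge0),\qquad V/H\to0\ \text{ in probability}. \tag{2.1}
$$
This allows rare gross errors, small symmetric noise, and mixtures of the two. We measure the contamination by
$$
K(t)=n\,\mathbb E\min\{(V-t)_+,1\}.
$$
The expected number of observations more than $t$ above the frontier lies between $K(t)/2L$ and $LK(t)$.

**The procedure.** If a firm is measured correctly, every point that it dominates is feasible. The region just behind the firm should then be as densely populated as regions further below. This fails for a firm above the frontier. When the error is small, the deficit is invisible for any one firm, but it can be accumulated along the frontier.

Take a scale $b\le w\log n$. Divide the input space into $M=a^{-p}$ half-open cubic *cells* of side $a$, where $1/a=\lfloor1/\max(w,8pb)\rfloor$. The *core* of a cell is the set of $x$ for which $x+[0,b]^p$ lies in the cell. The *leader* $(X_{[l]},Y_{[l]})$ of cell $l$ is the firm with the largest output among those with inputs in the core. Cells without a leader are ignored. With $h=w\log^2n$, define
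$$
R_{l,j}=\big(X_{[l]}+[0,b]^p\big)\times\big[Y_{[l]}-jh-b,\;Y_{[l]}-jh\big),\qquad j=0,\dots,s .
$$
We call $R_{l,0}$ the *shadow* of the leader, and call the leader *isolated* if its shadow contains no observation. Let $S_j$ be the number of cells for which $R_{l,j}$ is empty. Put
$$
D=\sum_{j=0}^s(-1)^j\binom sjS_j,\qquad Q=\sum_{j=0}^s\min(S_j,M-S_j),\qquad \eta=(w\log^{d+3}n)^s .
$$
For $s=1$, $D$ is simply the number of empty shadows minus the number of empty control boxes.

Given $\tau\in(0,1)$, the test $\psi_n$ rejects if either of the following occurs.

**[1]** At one of the scales $b_k=2^k\sigma_*\le w\log n$, $k\ge0$,
$$
D>2^s\big(2\sqrt{z_kQ}+z_k\big)+\eta\,(Q+z_k),\qquad z_k=\log\{8(s+1)(k+1)^2/\tau\}. \tag{2.2}
$$

**[2]** Some dyadic cube $\Gamma\subset\{(x,y):-1/2\le y\le\hat\varphi_n(x)\}$, with side in $[w,w\log n]$, satisfies
$$
\#\Gamma^-\ge\tfrac32\,\#\Gamma+8\log n .
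$$
Here $\Gamma^-$ is $\Gamma$ lowered by $H$, and $\#$ counts observations.

The test uses no knowledge of $f$, $\varphi$, $L$, $B$ or the error law. Its *one-scale version* applies step [1] at a single prescribed scale, with $z_0$ in place of $z_k$.

**Theorem 2.1.** *If $V=0$, then $\limsup_n\sup_{\mathcal P}\mathbb P(\psi_n\text{ rejects})\le\tau$. The same holds for the one-scale version.*

**Theorem 2.2.** *There is $c_0=c_0(p,s,L)>0$ with the following property. Let the errors be admissible, put $J(t)=\log\log(16+t/\sigma_*)$, and suppose that some $t=t_n>0$ satisfies*
$$
K(t)\to\infty\qquad\text{and}\qquad\frac{K(t)^2\,\big(e^{c_0nt^d}-1\big)}{N\,J(t)}\to\infty . \tag{2.3}
$$
*Assume either that $s>p/2$, or that $t\le w$ and $K(t)/(\eta N)\to\infty$. Then the power of $\psi_n$ tends to one, uniformly over $\mathcal P$ and $B$. For the one-scale version, with a scale chosen from the error law and $(p,s,L)$, the factor $J(t)$ can be omitted.*

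**Remark 2.1.** Some assumption on the density at the frontier is unavoidable. Without one, a sample with bounded errors on all firms would itself be an error-free sample from the frontier $\varphi+\operatorname{ess\,sup}V$. A rejection is therefore evidence against accurate measurement together with a jump.

## 3 Detection and identification boundaries

Call a sequence of error laws *detectable* if, for every $\tau$, some tests have asymptotic level $\tau$ over $\mathcal P$ and power tending to one uniformly over $\mathcal P$ and $B$. Call it *undetectable* if, for every sequence of tests, the smallest power exceeds the largest size by at most $o(1)$. In both definitions the tests may use the error law.

The converse to Theorem 2.2 is expressed through
$$
\Lambda(t)=K(t)^2\,nt^d/N .
$$

**Theorem 3.1.** *There is $C_0=C_0(p)$ with the following property. Admissible errors with $|V|\le\bar t$, where $w\le\bar t\to0$, are undetectable if*
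$$
e^{C_0n\bar t^{\,d}}\Big\{\sum_{j\ge0}\Lambda(2^{-j}\bar t)^{1/(p+2)}\Big\}^{p+2}\to0 .
$$

**Remark 3.1.** Let $s>p/2$ and consider any admissible law with $|V|\le w$. Up to logarithmic factors, the single number $\Lambda^*=\sup_t\Lambda(t)$ decides the problem. By Theorem 2.2, $\psi_n$ detects the errors if $\Lambda^*/\log\log n\to\infty$. They are undetectable if $\Lambda^*\log^{p+2}n\to0$. Indeed, take $\bar t=w$. Since $K(t)\le N$, the terms with $2^{-j}w<n^{-2}$ add up to $o(1)$, and there are only $O(\log n)$ other terms.

**Outliers.** For errors of a common order of magnitude there is no logarithmic gap. Let $Z$ have a fixed law on $[-1,1]$, with $\mathbb P(Z>0)>0$ and $\mathbb P(Z<-u)\le\mathbb P(Z>u)$ for $u\ge0$. Suppose that
$$
V=\begin{cases}\sigma Z&\text{with probability }\varepsilon,\\0&\text{otherwise,}\end{cases}\qquad \varepsilon=\varepsilon_n\to0,\quad 0<\sigma=\sigma_n\le1 . \tag{3.1}
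$$
The expected number of firms above the frontier is then of order $K_n=n\varepsilon\sigma$. In the next two theorems, $c,C,C'$ are positive constants depending on $p,s,L$ and the law of $Z$.

**Theorem 3.2.** *Let $s>p/2$. The errors (3.1) are*

*(i) detectable if $K_n\to\infty$ and $K_n^2(e^{cn\sigma^d}-1)/N\to\infty$;*

*(ii) undetectable if $K_n\to0$ or $K_n^2(e^{Cn\sigma^d}-1)/N\to0$.*

*The test $\psi_n$ itself detects them if (i) holds with $N\log\log n$ in place of $N$.*

For $K_n\to\infty$, the errors are thus detectable or undetectable according as $\sigma$ is of larger or smaller order than
$$
\Big\{\frac1n\log\Big(1+\frac N{K_n^2}\Big)\Big\}^{1/(p+1)} . \tag{3.2}
$$
The behavior changes at $K_n\asymp\sqrt N$. If $K_n\le N^{1/2-\delta}$ for some $\delta>0$, the errors must exceed the FDH error $w$ by a factor of order $(\log n)^{1/d}$. If $K_n\gg\sqrt N$, the boundary is $w(N/K_n^2)^{1/d}$, which is below $w$.

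Finding the outlying firms is a harder problem.

**Theorem 3.3.** *Consider (3.1) with $K_n\to\infty$, and let $s\ge1$.*

*(i) Suppose that $n\sigma^d\ge C\log(1/\varepsilon)$, and take the scale given by $nb^d=C'\log(1/\varepsilon)$. With probability tending to one there are at least $c\min(K_n,M)$ isolated leaders, and the proportion of them lying above the frontier tends to one in probability. This holds uniformly over $\mathcal P$ and $B$.*

*(ii) Suppose that $n\sigma^d\le c\log(1/\varepsilon)$. Then every rule selecting an index $\hat\imath$ from the data satisfies*
$$
\inf_{\mathcal P,\,B}\ \mathbb P\{Y_{\hat\imath}>\varphi(X_{\hat\imath})\}\to0 .
$$

Between (3.2) and $\{n^{-1}\log(1/\varepsilon)\}^{1/d}$, the contamination is detected with probability tending to one, yet no method can reliably name a single outlier.

**Noise.** The same test handles the two-sided noise of stochastic frontier models. One derivative of the density suffices here, in every dimension.

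**Theorem 3.4.** *Let $s\ge1$ and $V=\sigma Z$, where $Z$ has a fixed nondegenerate symmetric law on $\mathbb R$.*

*(i) If $\sigma/\sigma_*\to\infty$ and $\sigma=o(H)$, the power of $\psi_n$ tends to one uniformly over $\mathcal P$ and $B$.*

*(ii) If $\sigma/\sigma_*\to0$ and $\mathbb E|Z|^{2p+6}<\infty$, the errors are undetectable, even when $B$ is known to be the whole cube.*

**Remark 3.2.** With one input, $w=n^{-1/2}$ and $\sigma_*=n^{-5/8}$. Bounded noise of a size between these two rates moves the FDH frontier by $o(w)$. The same is true of every order-$m$ and order-$\alpha$ frontier computed from the log-outputs. The noise is nevertheless detected.

## 4 Inference after testing

A preliminary test does not usually protect later inference, because departures too small to be detected can still bias an estimator at its own rate. The situation is better here. Frequent errors are detected before they reach the size $w$, while rare errors either are large enough to be detected or are unlikely to affect a given point. Let $\hat\varphi_n^*$ be the FDH estimator computed from the unobserved true outputs.

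**Theorem 4.1.** *Fix a law in $\mathcal P$ with a Lipschitz frontier. Let $x_0\in(0,1)^p$ satisfy $\varphi(x_0)-\varphi(x)\ge c\|x_0-x\|$ for some $c>0$ and all $x\le x_0$. Then, for all admissible errors, all sets $B=B_n$ and all $\delta>0$,*
$$
\mathbb P\big\{\psi_n\text{ accepts and }|\hat\varphi_n(x_0)-\hat\varphi_n^*(x_0)|>\delta w\big\}\to0 .
$$

Suppose that $\{\varphi(x_0)-\hat\varphi_n^*(x_0)\}/w$ has a continuous limit law, such as the Weibull law of Park et al. (2000), with $(1-\beta)$-quantile $q$. Theorem 4.1 gives
$$
\limsup_n\ \mathbb P\big\{\psi_n\text{ accepts and }\varphi(x_0)\notin[\hat\varphi_n(x_0),\,\hat\varphi_n(x_0)+qw]\big\}\le\beta .
$$
No separation between the errors and the null hypothesis is needed.

## 5 Conclusions

At a sharp monotone frontier, isolation of the locally best firms is a rate-optimal sign of anomalous data. Isolated leaders identify rare errors at the smallest size, up to a constant factor, at which any method can. Their number detects contamination at much smaller sizes. At regular points of the frontier, the resulting test also protects FDH inference against all admissible errors.

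The results have limits. The converses are minimax statements whose least favorable frontiers are discontinuous, so known smoothness or concavity may lower the boundaries. Except for noise, the converses also use the fact that $B$ is unknown. We have not found the sharp constants, nor shown that the $\log\log n$ cost of adaptation is necessary. Finally, the level is asymptotic and the critical values are conservative; calibration in small samples has not been studied.

## Appendix: lemmas and proofs

The letters $c,C$ denote positive constants that may change from line to line, and $\mathbf 1=(1,\dots,1)$. Uniformity is obtained by letting the law in $\mathcal P$ and the set $B$ depend on $n$. We take $n$ large and pass to subsequences freely. We shall use the identity $n^3\sigma_*^{d+2}=N$.

### A The test

The observations have density $g(x,y)=\mathbb E[f(x,y-V)\mathbb 1\{V\ge y-\varphi(x)\}]$, where $V$ is read as $0$ for $x\notin B$. Hence $g\le L$. By (2.1), uniformly on the strip $-3/4\le y\le3/2$,
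$$
g(x,y)=f(x,y)\,\mathbb P\{V\ge y-\varphi(x)\}+o(1). \tag{A.1}
$$
The definition of $\mathcal P$ gives, for $u\ge0$,
$$
L^{-1}\min(u,1)\le\int_{\varphi(x)-u}^{\varphi(x)}f(x,y)\,dy\le L\min(u,1). \tag{A.2}
$$
Since $\varphi$ is monotone with values in $[0,1]$,
$$
\int_{[0,1-b)^p}\{\varphi(x+b\mathbf 1)-\varphi(x)\}\,dx\le pb,\qquad \frac1M\sum_l\operatorname{osc}_l\varphi\le pa, \tag{A.3}
$$
where $\operatorname{osc}_l$ is the oscillation on cell $l$. The first bound follows by translation. For the second, the oscillations sum to at most one along each of the at most $pa^{1-p}$ diagonals of cells.

Fix a scale $b$ and put $v=nb^d\le\log^dn$. Let $\mathcal F$ be generated by the cell counts $n_l$ and the leaders. Given $\mathcal F$, the cells are independent. The other $n_l-1$ observations in cell $l$ are independent draws from $g$, restricted to the column over that cell with the part of the core above $Y_{[l]}$ removed. Let $P_l$ be the probability of this region. Then
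$$
\mathbb P(R_{l,j}\text{ is empty}\mid\mathcal F)=\Big(1-P_l^{-1}\int_{R_{l,j}}g\Big)^{n_l-1}. \tag{A.4}
$$
By (A.1), $g\ge1/2L$ for $-3/4\le y\le-1/4$. Also $na^p\ge1/w$. Thus, with probability $1-O(ne^{-c/w})$, every cell has a leader with $Y_{[l]}\ge-1/2$, and $n_l\asymp na^p$ and $P_l\asymp a^p$. We work on this event. Write $\mu_j=\mathbb E(S_j\mid\mathcal F)$ and $\Delta=\mathbb E(D\mid\mathcal F)$.

**Lemma A.1.** *Let $F\ge1/2L$ and $|\partial_y^kF|\le L$, $0\le k\le s$, on the strip. For a leader with $Y_{[l]}\le3/2$, define*
$$
\rho_l(u)=\Big(1-P_l^{-1}\int_{R_{l,0}}F(x,y-u)\,dx\,dy\Big)^{n_l-1},\qquad 0\le u\le sh .
$$
*There are constants $c_1,C_1>0$, depending only on $p$ and $L$, such that $e^{-C_1v}\le\rho_l(u)\le e^{-c_1v}$. Moreover, uniformly in $l$ and $b$,*
$$
\Big|\sum_{j=0}^s(-1)^j\binom sj\rho_l(jh)\Big|=o(\eta)\min\{\rho_l(0),1-\rho_l(0)\}.
$$

**Proof** The term subtracted from one is of order $b^d/a^p=o(1)$, and its first $s$ derivatives are $O(b^d/a^p)$. Hence $-\log\rho_l\asymp v$, and the first $s$ derivatives of $\log\rho_l$ are $O(v)$. As $hv\to0$, we have $\rho_l(u)\le2\rho_l(0)$. Therefore $|\rho_l^{(s)}|\le Cv(1+v)^{s-1}\rho_l(0)$.

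The inequality $\rho\log(1/\rho)\le1-\rho$ gives $v\rho_l(0)\le C\{1-\rho_l(0)\}$. So the $s$th difference is at most $Ch^s(1+v)^s\min\{\rho_l(0),1-\rho_l(0)\}$. Finally, $h^s(1+v)^s=o(\eta)$. $\square$

**Lemma A.2.** *(i) If $V=0$, step [2] rejects with probability $O(1/n)$.*

*(ii) There is a dyadic $b_*\asymp(\log n/n)^{1/d}$ with the following property for admissible errors. Outside an event of probability $o(1)$, step [2] rejects whenever some observation satisfies*
$$
X_i+2b_*\mathbf 1\in[0,1)^p,\qquad \varphi(X_i+2b_*\mathbf 1)\le\min\{Y_i-2b_*,\ \varphi(X_i)+H/4\}.
$$

**Proof** Write $m=\mathbb E\#\Gamma$ and $m^-=\mathbb E\#\Gamma^-$.

(i) Every cube examined lies below the true frontier, and there are $O(n)$ such cubes. Each has $m^-\le(1+L^2H)m$. Since $\Gamma$ and $\Gamma^-$ are disjoint,
$$
\mathbb E\exp\big(\tfrac14\#\Gamma^--\tfrac38\#\Gamma\big)\le\exp\{m^-(e^{1/4}-1)-m(1-e^{-3/8})\}\le1 .
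$$
Each cube therefore causes rejection with probability at most $n^{-2}$.

(ii) Choose $b_*$ with $A_0\log n\le nb_*^d<2^dA_0\log n$. Consider the $O(n)$ dyadic cubes of side $b_*$ on which $\varphi(x)<y<\varphi(x)+H/2$. By (A.1) and (2.1), each has $m\le\{1/2+o(1)\}m^-$ and $m^-\ge nb_*^d/2L$. Take $A_0$ large in terms of $L$. Chernoff's bound shows that, with probability tending to one, all these cubes satisfy $\#\Gamma^-\ge0.95m^-$ and $\#\Gamma\le0.55m^-$, and hence the inequality in step [2].

For an observation as in the statement, put $y_0=\varphi(X_i+2b_*\mathbf 1)$. The set $(X_i+[0,2b_*]^p)\times(y_0,y_0+2b_*]$ lies under $\hat\varphi_n$ and contains one of these cubes. $\square$

Given $t>0$, call a leader *exposed* if $Y_{[l]}-b>\varphi(X_{[l]}+b\mathbf 1)+t/2$. Its whole shadow then lies more than $t/2$ above the frontier.

**Lemma A.3.** *If $t\ge260p^2b$ and $K(t)\to\infty$, then with probability tending to one at least $c\min\{K(t),M\}$ leaders are exposed.*

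**Proof** Call an input $x$ *good* if it lies in $B$ and in a core, if $\varphi(x+b\mathbf 1)-\varphi(x)\le8pb$, and if the oscillation on its cell is at most $8pa$. The cores miss a volume of at most $pb/a\le1/8$. By (A.3), the good inputs have volume at least $1/2-3/8=1/8$. So in at least $M/16$ cells they fill at least $1/16$ of the cell. Fix such a cell.

Let $T$ be the set of $(x,y)$ over this cell with $x$ good and $y>\varphi(x)+t$. A leader in $T$ is exposed. By (A.2), $T$ has probability at least $a^pK(t)/(16Ln)$.

Let $T'$ be the set of points over the core that have $y>\inf_{\rm cell}\varphi+t$ but at which a leader would not be exposed. It is disjoint from $T$, and its vertical extent is at most $(8pa+b-t/2)_+$. If $8pb\ge w$, then $a\le16pb$ and $T'$ is empty. Otherwise $a\le2w$, and $T'$ has probability at most $8pLa^d\le C/n$.

If $T$ contains an observation and $T'$ does not, the leader is exposed. Given the cell counts, these events are independent across cells, and each has probability at least $c\min\{1,a^pK(t)\}$. Their expected number is at least $c\min\{M,K(t)\}\to\infty$, and Chebyshev's inequality finishes the proof. $\square$

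**Proof of Theorem 2.1** Let $S$ be a sum of independent Bernoulli variables with mean $\mu$. Chernoff's bound and the inequality $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$ give $\mathbb P(|\sqrt S-\sqrt\mu|>\sqrt z)\le2e^{-z}$. Apply this, given $\mathcal F$, to each $S_j$ and each $M-S_j$. With probability at least $1-4(s+1)e^{-z}$,
$$
|D-\Delta|\le2^s(2\sqrt{zQ}+z),\qquad\min(\mu_0,M-\mu_0)\le2(Q+z).
$$
When $V=0$, monotonicity puts every $R_{l,j}$ below the frontier. By (A.4) and Lemma A.1 with $F=f$,
$$
|\Delta|=o(\eta)\min(\mu_0,M-\mu_0).
$$
Step [1] thus rejects with probability at most $\sum_k4(s+1)e^{-z_k}+o(1)\le\tau\pi^2/12+o(1)$. Lemma A.2(i) handles step [2]. $\square$

**Proof of Theorem 2.2** Put $t_*=(16p+2)b_*$. Choose a constant $A\ge260p^2$ so large that $c_1n(t_*/A)^d\le\log N$. Set
$$
c_0=\frac{c_1}{4(2A)^d},\qquad\gamma_0=\frac{c_1}{16C_1}.
$$

*Step 1: adjusting $t$.* If $t<A\sigma_*$, then (2.3) forces $K(t)/(n\sigma_*)\to\infty$. Since $K$ is $n$-Lipschitz, $K(A\sigma_*)\sim K(t)$, and we replace $t$ by $A\sigma_*$. If $t\ge4w$ and $\mathbb P(V>t/2)>\gamma_0$, then $K(w)\ge\gamma_0N$, and we replace $t$ by $w$. Both changes preserve the assumptions. When $t<t_*$, we use the scale $b=b_k\in(t/2A,t/A]$, for which $z_k=O(J)$ with $J=J(t)$.

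*Step 2: large errors.* Suppose that $K(t_*)\to\infty$. By (A.3), the inputs $x\in B$ with $x+2b_*\mathbf 1\in[0,1)^p$ and $\varphi(x+2b_*\mathbf 1)-\varphi(x)\le16pb_*$ have volume at least $1/4$. By (A.2), with probability tending to one some observation with such an input lies more than $t_*$ above the frontier. Lemma A.2(ii) gives rejection.

From now on we may assume that $K(t_*)=O(1)$, and hence that $t<t_*$.

*Step 3: the conditional mean.* Let $r=2t_*$. By (2.1), $\mathbb P(|V|>r)\le2K(t_*)/(nt_*)=O(1/N)$. By (A.2), only $O_p(1)$ observations lie above $\varphi+r$.

The function $F(x,y)=\mathbb E[f(x,y-V)\mathbb 1\{|V|\le r\}]$ satisfies the conditions of Lemma A.1. On the strip, up to additive terms $O(1/N)$,
$$
g\le F\ \text{ everywhere},\qquad g=F\ \text{ if }y\le\varphi(x)-r,\qquad g\le\gamma F\ \text{ if }y>\varphi(x)+t/2,
$$
where $\gamma=\mathbb P(V>t/2)+o(1)\le2/3$. An additive change $O(1/N)$ in $g$ changes (A.4) by $O(v/N)$.

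Consider a leader that is not above $\varphi+r$. Its boxes with $j\ge1$ lie below $\varphi-r$, because $h\ge2r$. Up to $O(v/N)$, they are empty with probabilities $\rho_l(jh)$, and the shadow is empty with probability at least $\rho_l(0)$. If the leader is exposed, the last bound improves to $\rho_l(0)^\gamma$, since $1-\gamma\pi\ge(1-\pi)^\gamma$ for $\pi\in[0,1]$.

Put $K'=\min\{K(t),M\}$. Summing over the $M\le N$ cells and using Lemmas A.1 and A.3, we get, with probability tending to one,
$$
\Delta\ge cK'e^{-C_1\gamma v}(1-e^{-c_1v/3})-\eta N\min(v,e^{-c_1v})-O_p(1+v). \tag{A.5}
$$

*Step 4: comparison with the critical value.* Let $\bar Q=\sum_j\min(\mu_j,M-\mu_j)$. Then $\mathbb E(Q\mid\mathcal F)\le\bar Q$ and $\operatorname{Var}(D\mid\mathcal F)\le C\bar Q$. It is therefore enough to show that
$$
\Delta\big/\big(\sqrt{J\bar Q}+J+\eta\bar Q\big)\to\infty\quad\text{in probability}. \tag{A.6}
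$$

Suppose first that $v$ is bounded. Then $M\asymp N$, and $\bar Q\le CNv$ by (A.4). Also $Nv\ge Nn\sigma_*^d=(w/\sigma_*)^2$, which is a positive power of $n$. Together with (2.3), this gives $K'v\gg\sqrt{JNv}\gg J$. Further, $K'\gg\eta N$. If $s>p/2$, this holds because $K'\gg\sqrt N\gg\eta N$; otherwise it follows from the assumption on $K(t)$. So (A.5) gives $\Delta\ge cK'v$, and (A.6) follows.

Suppose next that $v\to\infty$. Then $s>p/2$, and $\gamma\le2\gamma_0$ by Step 1. Since $c_0nt^d\le c_1v/4$ and $M\ge cN/\log^pn$, condition (2.3) gives $K'\gg\sqrt{NJ}\,e^{-c_1v/8}$. By (A.5) and the choice of $A$,
$$
\Delta\gg\sqrt{NJ}\,e^{-c_1v/4}\ge N^{1/4}.
$$
Step 3 shows that $\mu_j\le Ne^{-c_1v}+O_p(v)$ for $j\ge1$. Also $\mu_0\le\Delta+2^s\max_{j\ge1}\mu_j$. Hence $\bar Q\le\Delta+CNe^{-c_1v}+O_p(\log n)$. Since $\eta\sqrt N\to0$, (A.6) follows again.

For the one-scale version, take the scale of Step 1, or any scale if $t\ge t_*$. The same proof applies with $J=1$. $\square$

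### B The boundaries

**Lemma B.1.** *Let $|V|\le\bar t$ with $w\le\bar t\to0$. Put $t_j=2^{-j}\bar t$ and $\pi_j=\mathbb P(|V|>t_{j+1})$ for $j\ge0$. Let $\lambda_j\ge0$ satisfy $\sum_j\lambda_j\le1$, with $t_j/\lambda_j\in(0,\infty]$ nonincreasing and $\lambda_j>0$ whenever $\pi_j>0$. For a suitable $C_0=C_0(p)$, define*
$$
\mathcal E_\kappa=e^{C_0n\bar t^{\,d}}\Big\{\sum_{j:\,\pi_j>0}\pi_j^{\kappa}\,(t_j/\sigma_*)^{(d+2)/2}\,\lambda_j^{-p/2}\Big\}^2 .
$$
*If $\mathcal E_1\to0$, the errors are undetectable. If $\mathcal E_{1/2}\to0$, they are undetectable even when $B$ is the whole cube.*

**Proof** We build a random monotone frontier whose fluctuations imitate the errors, and compare two mixtures of Poisson processes.

*Step 1: the effect of the errors.* Let $\nu(dx,dy)=3ne^y\,dx\,dy$, and define the law $\tilde G(dz)=e^{-z}\,\mathbb P(V\in dz)/\mathbb Ee^{-V}$. Take a Poisson process with intensity $\mathbb 1\{y\le\varphi(x)\}\,\nu/\mathbb Ee^{-V}$, and add independent errors to its outputs. The result is a Poisson process with intensity
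$$
\tilde G\big([y-\varphi(x),\infty)\big)\,\nu(dx,dy). \tag{B.1}
$$

*Step 2: a random monotone frontier.* Divide the input space into *blocks* of dyadic side $a\in[12p\bar t,24p\bar t)$. Let $\beta_j$ be the smallest power of two that is at least $8pt_j/\lambda_j$, capped at $a$. The partitions into *level-$j$ cells* of side $\beta_j$ are nested. Define
$$
\varphi_0(x)=\bar t+3\bar t\sum_{k=1}^p\lfloor x_k/a\rfloor+\sum_{j:\,\beta_j<a}2t_j\sum_{k=1}^p\lfloor x_k/\beta_j\rfloor .
$$
Then $\bar t\le\varphi_0\le\bar t+1/2$.

Give each level-$j$ cell an independent mark. The mark is *active* with probability
$$
q_j=\tilde G(t_{j+1}<|z|\le t_j)\big/\tilde G(|z|\le t_j),\qquad 0/0=0,
$$
and is then drawn from $\tilde G$ conditioned on $t_{j+1}<|z|\le t_j$. Let $\zeta(x)$ be the first active mark among the cells containing $x$, in the order $j=0,1,\dots$, or zero if none is active. Then $\zeta(x)$ has law $\tilde G$, and $q_j\le\tilde G(|z|>t_{j+1})\le2\pi_j$.

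On each block, the frontier will be one of
$$
\varphi_0+\theta+\zeta,\qquad\varphi_0+\theta,\qquad\varphi_0+2\bar t,
$$
where $\theta\in[0,\bar t]$ depends on the block. Every such frontier takes values in $[0,1]$.

It is also nondecreasing. To see this, let $x\le x'$. If they lie in different blocks, $\varphi_0$ increases by at least $3\bar t$, which covers the range of the perturbations. Otherwise, let $j$ be the first level that separates them; if there is none, $\zeta(x)=\zeta(x')$. Either an earlier mark is active and $\zeta(x)=\zeta(x')$, or both values are at most $t_j$ in absolute value. In the second case it is enough that $\varphi_0$ increases by at least $2t_j$.

*Step 3: the priors.* Use the coordinate $u=y-\varphi_0(x)$. All the observed intensities will equal $\nu$ for $u\le-\bar t$ and vanish for $u>2\bar t$, so only the layer between these levels matters. Over one block, the layer has $\nu$-mass at most $\nu_0=Cn\bar t^{\,d}$, with $C=C(p)$. We describe an intensity there as $\chi\nu$, with $0\le\chi\le1$.

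Let $\theta$ have survival function $\Pi(u)=(1-u/\bar t)^2$ on $[0,\bar t]$, extended by $1$ to the left and $0$ to the right. Define two measures on profiles $\chi$:

- $m_0$ is the law of $\mathbb 1\{u\le\theta+\zeta(x)\}$, plus an atom of mass $\omega$ at $\chi\equiv1$;
- $m_1$ is the law of $\tilde G([u-\theta,\infty))$, plus the same atom.

We take $\omega=e^{-\nu_0}/4$ if $\kappa=1$, and $\omega=0$ if $\kappa=1/2$. Under hypothesis $k\in\{0,1\}$, the blocks are independent, each with prior proportional to $e^{\nu(\chi)}m_k(d\chi)$. Here $\nu(\chi)$ is the integral over the layer of that block.

The atom represents an error-free block with frontier $\varphi_0+2\bar t$. So hypothesis 0 has no errors. By (B.1), the other profiles under hypothesis 1 represent the frontier $\varphi_0+\theta$ observed with errors. Let $B$ be the union of these blocks. If $\omega=0$, it is the whole cube. Otherwise each block lies in $B$ with probability at least $4/5$, so $B$ has volume at least $1/2$ with probability tending to one.

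Let $\mathbb E$ now refer to a Poisson process $\Xi=\{(x_i,u_i)\}$ with intensity $\nu$ on the layer of one block. Relative to its law, a process with intensity $\chi\nu$ has density $e^{\nu(1)-\nu(\chi)}\prod_i\chi(x_i,u_i)$. The exponential factor cancels against the prior. The two mixtures therefore have densities $\mathcal L_k/\mathbb E\mathcal L_k$, where $\mathbb E\mathcal L_k\ge e^{-\nu_0}$ and
$$
\mathcal L_0=\omega+\mathbb E\{\Pi(W_\infty)\mid\Xi\},\qquad\mathcal L_1=\omega+\mathbb E\{\Pi(W_0)\mid\Xi\}.
$$
Here $W_\infty=\max_i\{u_i-\zeta(x_i)\}$ and $W_0=\max_i\{u_i-\zeta_i\}$, with the $\zeta_i$ independent of law $\tilde G$. If $\Xi$ is empty, then $\mathcal L_0=\mathcal L_1$, and we read all differences of maxima as zero.

*Step 4: shared against independent errors.* Give each point a personal mark at each level. The point with the largest $u$ in a level-$j$ cell takes the mark of that cell, and the other points take independent copies. Given $\Xi$, all personal marks are independent.

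Define $W_j$ by the same maximum, using cell marks at levels below $j$ and personal marks from level $j$ on. This agrees with the definition of $W_0$, and $|W_j-W_\infty|\le2t_j\to0$.

Let $I_j$ be the part of the block where no cell mark of level below $j$ is active. It is a union of level-$j$ cells and is independent of $\Xi$. Points outside $I_j$ have the same error in $W_j$ and $W_{j+1}$. Points in $I_j$ have errors bounded by $t_j$ in both. Hence $|W_j-W_{j+1}|\le2t_j$, and only points within $2t_j$ of the highest point of $I_j$ can cause a difference.

Let $T_j$ be the number of those points that are not highest in their level-$j$ cell. A difference requires one of them to have an active personal mark or cell mark at level $j$. Given $\Xi$ and the earlier marks, this has probability at most $2q_jT_j$.

To bound $T_j$, condition on $I_j$ and its highest point. The numbers of further points in the band of depth $2t_j$, in the various level-$j$ cells, are independent Poisson variables. Their means are at most $Cnt_j\beta_j^p$ and sum to at most $\nu_0$. The cell of the highest point contributes its full count. Another cell, with count $U$ of mean $m$, contributes $(U-1)_+$, whose first two moments are at most $\mathbb EU(U-1)=m^2$. Thus
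$$
\mathbb ET_j\le\mathbb ET_j^2\le Cnt_j\beta_j^p(1+\nu_0)^3 .
$$
Recall that $\beta_j\le16pt_j/\lambda_j$. Minkowski's inequality in $L^2$ now gives
$$
\big\|\mathbb E(|W_0-W_\infty|\mid\Xi)\big\|_2\le C\Sigma_1,\qquad\|W_0-W_\infty\|_2\le C\Sigma_{1/2}, \tag{B.2}
$$
where $\Sigma_\kappa=(1+\nu_0)^{3/2}\sum_{j:\,\pi_j>0}\pi_j^\kappa(nt_j^{d+2})^{1/2}\lambda_j^{-p/2}$.

*Step 5: the Hellinger distance.* For one block, the squared Hellinger distance between the mixtures is at most $4e^{\nu_0}\mathbb E(\sqrt{\mathcal L_0}-\sqrt{\mathcal L_1})^2$. If $\omega>0$, then, because $\Pi$ is $2/\bar t$-Lipschitz,
$$
(\sqrt{\mathcal L_0}-\sqrt{\mathcal L_1})^2\le\frac{(\mathcal L_0-\mathcal L_1)^2}{4\omega}\le\frac{\{\mathbb E(|W_0-W_\infty|\mid\Xi)\}^2}{\omega\,\bar t^{\,2}} .
$$
If $\omega=0$, we use that $\sqrt\Pi$ is $1/\bar t$-Lipschitz. The conditional Minkowski inequality then bounds the left side by $\bar t^{\,-2}\,\mathbb E(|W_0-W_\infty|^2\mid\Xi)$.

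Squared Hellinger distance is subadditive over the $a^{-p}$ independent blocks. Moreover, $a^{-p}\bar t^{\,-2}\le w^{-p-2}=1/(n\sigma_*^{d+2})$. By (B.2), the total is at most $C\mathcal E_\kappa$ if $C_0$ is large enough. So the total variation distance between the two mixtures tends to zero.

*Step 6: fixed sample size.* Every intensity used has total mass at least $2n$. With probability tending to one, we can therefore select $n$ of the points at random. They form an independent sample from the normalized intensity.

Before errors are added, the normalized density has $f(x,y)=\alpha(x)e^y/\int\alpha e^{\varphi}$, where $\alpha(x)\in\{1,1/\mathbb Ee^{-V}\}$. Since $\alpha\to1$ and $e^2<8$, this law lies in $\mathcal P$. Every test thus has the same average rejection probability under the two priors, up to $o(1)$. $\square$

**Proof of Theorem 3.1** We may assume that $V$ is not identically zero. Put
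$$
\Sigma=\sum_{j\ge0}\Lambda(t_{j+2})^{1/(p+2)},\qquad\lambda_j=\Lambda(t_{j+2})^{1/(p+2)}/\Sigma .
$$
Then $t_j/\lambda_j$ is proportional to $\{t_j/K(t_{j+2})^2\}^{1/(p+2)}$, which is nonincreasing in $j$. By (2.1), $\pi_j\le2K(t_{j+2})/(nt_{j+2})$. Hence $\pi_j(t_j/\sigma_*)^{(d+2)/2}\le C\Lambda(t_{j+2})^{1/2}$, and
$$
\mathcal E_1\le Ce^{C_0n\bar t^{\,d}}\,\Sigma^{p+2}\to0 .
$$
Lemma B.1 applies. $\square$

**Proof of Theorem 3.2** Here $K(t)=K_n\,\mathbb E(Z-t/\sigma)_+$. Choose $u_0>0$ with $\mathbb P(Z>u_0)>0$. Part (i) and the last assertion follow from Theorems 2.1 and 2.2 with $t=u_0\sigma$.

For (ii), suppose first that $K_n\to0$. Take $\varphi\equiv0$ and $f(x,y)=e^y$. The errors change the law of one observation by at most $\mathbb E|V|\le\varepsilon\sigma$ in total variation. They change the law of the sample by at most $K_n$.

Otherwise we may assume that $K_n$ is bounded away from zero. The condition then forces $n\sigma^d=O(\log n)$. Take $\bar t=\max(\sigma,w)$. Since $\Lambda(t)\le K_n^2nt^dN^{-1}\mathbb 1\{t<\sigma\}$, the quantity in Theorem 3.1 is $O(K_n^2\,n\sigma^de^{C_0n\sigma^d}/N)$. It tends to zero if the constant in (ii) is $C_0+1$. $\square$

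**Proof of Theorem 3.3** Since $K_n\to\infty$, we have $\log(1/\varepsilon)\le\log n$.

(i) Take $C'=2/c_1$, and take $C$ so large that $t=u_0\sigma\ge260p^2b$. By Lemma A.3, at least $c\min(K_n,M)$ leaders are exposed. On their shadows $g\le L\varepsilon$. By (A.4), each is isolated with conditional probability $1-O(\varepsilon v)\to1$.

If a leader is not above the frontier, then $g\ge1/2L$ on its shadow. It is isolated with conditional probability at most $e^{-c_1v}=\varepsilon^2$. Since $K_n\ge\varepsilon N\ge\varepsilon M$, the expected number of such isolated leaders is at most $M\varepsilon^2=o(\min(K_n,M))$.

(ii) Use the prior of hypothesis 1 in Lemma B.1, with $\bar t=\max(\sigma,w)$ and $\omega=e^{-\nu_0}/4$. No fine levels are needed, so take all $\beta_j=a$. Given the whole Poisson process, the posterior in a block is $\mathcal L_1^{-1}\prod_i\chi(x_i,u_i)\,m_1(d\chi)$, and $\mathcal L_1\ge\omega$.

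Points below the layer are below the frontier. A point of the layer is above the frontier only if its block has errors and $\theta<u_i$. In that case $\chi(x_i,u_i)\le\tilde G((0,\infty))\le2\varepsilon$. So every point has posterior probability at most
$$
2\varepsilon/\omega=8\varepsilon e^{\nu_0}
$$
of lying above the frontier. This tends to zero when $n\sigma^d\le c\log(1/\varepsilon)$ with $c$ small.

By Step 6, a rule based on $n$ observations is a randomized rule based on the process, outside an event of probability $o(1)$. Its probability of success, averaged over the prior, therefore tends to zero. $\square$

**Proof of Theorem 3.4** (i) Choose $u_0>0$ with $\mathbb P(Z>2u_0)>0$, and put $t=\min(u_0\sigma,w)$. Then $K(t)\ge cnt$ and $t/\sigma_*\to\infty$. Hence $\Lambda(t)\ge c(t/\sigma_*)^{d+2}\gg J(t)$. Also $K(t)/N\ge cw^{p/(p+3)}\gg\eta$. Theorem 2.2 applies.

(ii) We have $n\,\mathbb P(|V|>w)\le Cn(\sigma/w)^{2p+6}=o(w^{p-1})=o(1)$. We may therefore replace $V$ by $V\mathbb 1\{|V|\le w\}$.

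Apply Lemma B.1 with $\bar t=w$, $r_j=t_j/\sigma$ and $\lambda_j=\frac18\min(r_j,1/r_j)^{1/2}$. These weights satisfy its conditions, and $\pi_j^{1/2}\le C\min(1,r_j^{-p-3})$. Therefore
$$
\mathcal E_{1/2}\le C\Big(\frac\sigma{\sigma_*}\Big)^{d+2}\Big\{\sum_j\min(r_j,1/r_j)^{(p+6)/4}\Big\}^2\le C\Big(\frac\sigma{\sigma_*}\Big)^{d+2}\to0 .\qquad\square
$$

### C Inference

**Proof of Theorem 4.1** We may take $\delta\le1$. Put $t=\delta w/2$. If $K(t)\ge N/\log^2n$, Theorem 2.2 shows that the acceptance probability tends to zero. So assume that $K(t)<N/\log^2n$.

Then $\mathbb P(|V|>\delta w)\le2K(t)/(nt)\to0$. The firm attaining $\hat\varphi_n^*(x_0)$ is determined independently of the errors. Hence $\hat\varphi_n(x_0)\ge\hat\varphi_n^*(x_0)-\delta w$ with probability tending to one.

For the other direction, we use two consequences of the Lipschitz condition. First, $\hat\varphi_n^*(x_0)\ge\varphi(x_0)-b_*$ with probability tending to one, because $nb_*^d\to\infty$. Second, by Lemma A.2(ii) and outside an event of probability $o(1)$, acceptance implies $Y_i\le\varphi(X_i)+Cb_*$ for all $X_i\le x_0$.

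Suppose that both hold and that $\hat\varphi_n(x_0)>\hat\varphi_n^*(x_0)+\delta w$. By the growth condition at $x_0$, the firm attaining $\hat\varphi_n(x_0)$ then satisfies
$$
V_i>2t,\qquad\|X_i-x_0\|\le Cb_*,\qquad\varphi(X_i)-Y_i^*<V_i+b_* .
$$
By (A.2), the expected number of such firms is at most
$$
Cnb_*^p\,\mathbb E\big[\min(V+b_*,1)\mathbb 1\{V>2t\}\big]\le C\,\frac{b_*^{d}}{t}\,K(t)\le\frac{C}{\delta\log n}\to0 .\qquad\square
$$
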